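# A sharp damping window for the DP conjugate gradient method with exact line search on quadratics with one outlying eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DP conjugate gradient parameter of Diphofu, Kaelo and Tufa contains a damping term with a free weight $\mu>0$. We determine how this weight affects the iteration count under exact line search, on quadratics whose Hessian has one large eigenvalue $\kappa$ and all other eigenvalues in a fixed interval $[1,K]$. The dimension is arbitrary, the accuracy is fixed and $\kappa\to\infty$. If $1\le\mu<3\sqrt3/4$, the method takes $3\log_2\log\kappa+O(1)$ iterations, provided the angle between the initial gradient and the outlying eigenvector avoids a set of arbitrarily small measure. Both ends of this window are sharp. For $0<\mu<1$, order $\kappa$ iterations are needed from every fixed angle in $(0,\pi/2)$. For $\mu\ge3\sqrt3/4$, at least order $\sqrt\kappa$ are needed from an interval of angles. We apply the result to minimum variance portfolios, where eliminating the budget constraint creates such an eigenvalue.

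**Mathematics Subject Classification.** 90C20, 90C30, 65K05, 37N40.

**Keywords.** Conjugate gradient, iteration complexity, outlying eigenvalue, tent map, portfolio selection.

## 1. Introduction

Nonlinear conjugate gradient (CG) methods treat the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},$$

where $g_k=\nabla f(x_k)$. We write $y_k=g_{k+1}-g_k$, $s_k=x_{k+1}-x_k$ and $[t]_+=\max\{t,0\}$.

Rivaie *et al.* [12] introduced the parameter $g_k^Ty_{k-1}/\|d_{k-1}\|^2$. Dai [4] added a safeguard, and Yousif [14] analysed the safeguarded method under the strong Wolfe conditions. Diphofu, Kaelo and Tufa [7] combined this denominator with the numerator of Dai and Liao [5] and subtracted a damping term:

$$\beta_k^{\rm DP}=\left[\frac{\min\{g_k^T(y_{k-1}-s_{k-1}),\|g_k\|^2\}}{\|d_{k-1}\|^2}-\mu\frac{|g_k^Ty_{k-1}|}{\|d_{k-1}\|\|y_{k-1}\|}\right]_+ . \tag{2}$$

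Their proof that $\liminf\|g_k\|=0$ discards the damping term, so it does not distinguish between values of $\mu$. Their experiments use $\mu=0.2$. Their application is a portfolio problem from which the last weight has been eliminated, and this elimination produces one very large Hessian eigenvalue (Section 4.1). We therefore ask: *for which $\mu$ does the DP method overcome an outlying eigenvalue, and how many iterations does this cost?*

The effect of an outlier $\kappa$ is known for several other methods. Linear CG, which is optimal among gradient span methods on quadratics, has an iteration bound independent of $\kappa$ [3]. That bound rests on conjugacy, which (2) does not preserve. Steepest descent settles into the two-step zigzag of Akaike [1] and can need order $\kappa$ iterations. Kelner *et al.* [9] obtain a factor $\log\kappa$ for a wider class of two-scale objectives, with step schedules that use spectral information. For general smooth strongly convex functions, Das Gupta *et al.* [6] give examples on which the Polak–Ribière–Polyak and Fletcher–Reeves methods do no better than steepest descent.

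One might expect stronger damping simply to move (2) towards steepest descent. We show that its effect is not monotone. Take exact steps, keep the other eigenvalues in $[1,K]$, and fix a relative accuracy $\epsilon\le1/2$. Let $\psi_0\in(0,\pi/2)$ be the angle between $g_0$ and the hyperplane orthogonal to the outlying eigenvector. For sufficiently large $\kappa$, Theorem 4.1 gives the following counts.

| Damping | Initial angles $\psi_0$ | Iterations |
|---|---|---|
| $0<\mu<1$ | any compact subset of $(0,\pi/2)$ | $\Theta(\kappa\log(1/\epsilon))$ |
| $1\le\mu<3\sqrt3/4$ | all outside a set of arbitrarily small measure | $3\log_2\log\kappa+O(K\log(1/\epsilon))$ |
| $\mu=3\sqrt3/4$ | an interval | $\Omega(\sqrt\kappa)$ |
| $\mu>3\sqrt3/4$ | an interval | $\Omega(\kappa)$ |

Inside the window, the cost of the outlier is additive and doubly logarithmic, and the coefficient $3$ is exact. We know of no earlier result of this kind for a nonlinear CG method.

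The study of normalized gradients as a dynamical system is due to Akaike [1] and was developed by Pronzato, Wynn and Zhigljavsky [11]. Van den Doel and Ascher [13] linked fast gradient methods with chaotic behaviour. Asl and Overton [2] analyse line search methods on a model that is linear along its valley, as our limit problem is. Gu [8] proves doubly exponential convergence of cyclic steepest descent, for suitable cycle lengths and almost every starting point. That result concerns the asymptotic rate on a fixed quadratic.

Section 2 reduces the method to a map of two angles, and Section 3 describes the orbits of this map. Section 4 proves the iteration bounds and gives the portfolio application. Section 5 concludes.

## 2. The method

**Assumption 2.1.** *The objective is $f(x)=f^*+\frac12(x-x^*)^TA(x-x^*)$, where $n\ge2$ and $A$ is symmetric. The matrix $A$ has a unit eigenvector $v$ with eigenvalue $\kappa>K$, and its other eigenvalues lie in $[1,K]$.*

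**Algorithm 1.** The DP method with exact line search.

1. Choose $x_0$ and $\mu>0$. Set $d_0=-g_0$ and $k=0$.
2. If $g_k=0$, stop.
3. Let $x_{k+1}$ minimize $f$ on the line through $x_k$ with direction $d_k$.
4. Set $d_{k+1}=-g_{k+1}+\beta^{\rm DP}_{k+1}d_k$, increase $k$ and go to step 2.

On a quadratic, exact steps satisfy the strong Wolfe conditions used in the analysis of [7]. They give $g_k^Ts_{k-1}=0$, so multiplying $f$ by a positive constant does not change the iterates. We put

$$\Delta_k=f(x_k)-f^*,\qquad N_\epsilon=\min\{k:\Delta_k\le\epsilon\Delta_0\}.$$

Let $e_k=-d_k/\|d_k\|$. Let $\theta_k\in[0,\pi/2)$ be the angle between $e_k$ and $g_k$, and put $T_k=\tan\theta_k$. Since $g_k\perp e_{k-1}$, we have $\|d_k\|=\|g_k\|/\cos\theta_k$ and

$$e_k=\cos\theta_k\frac{g_k}{\|g_k\|}+\sin\theta_k\,e_{k-1},\qquad y_k=-\frac{g_k^Te_k}{e_k^TAe_k}Ae_k,\qquad \Delta_k-\Delta_{k+1}=\frac{(g_k^Te_k)^2}{2e_k^TAe_k}. \tag{3}$$

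Formula (2) becomes

$$T_{k+1}=\left[\frac{\min\{g_{k+1}^Ty_k,\|g_{k+1}\|^2\}}{\|g_{k+1}\|\|d_k\|}-\mu\,|\cos\angle(g_{k+1},y_k)|\right]_+. \tag{4}$$

Put $P=I-vv^T$, $H=AP$, $p_k=Pg_k$ and $\xi_k=v^Tg_k$. The *state* $z_k=(\psi_k,\omega_k)$ is defined by

$$u_k=\tan\psi_k=|\xi_k|/\|p_k\|,\qquad \omega_k=\psi_k-\theta_k.$$

On $\mathcal S=\{(\psi,\omega):0<\omega\le\psi<\pi/2\}$, define the *limit map* $F(\psi,\omega)=(\psi^+,\psi^+-\theta^+)$ by

$$\psi^+=\frac\pi2-\omega,\qquad \tan\theta^+=\left[\frac{\cos\psi\cos(\psi-\omega)}{\sin\omega}-\mu\cos\omega\right]_+. \tag{5}$$

Since $\cos\psi\cos(\psi-\omega)\le\cos\omega$, we have $\theta^+<\psi^+$. Thus $F$ maps $\mathcal S$ into itself, and it is locally Lipschitz.

No constant below depends on $n$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Lemma 2.1.** *Let Assumption 2.1 hold and let $\mathcal K\subset\mathcal S$ be compact. If $\kappa$ is sufficiently large and $z_0,\dots,z_k\in\mathcal K$, then*

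$$z_{k+1}=F(z_k)+O(1/\kappa),\qquad 1-\Delta_{k+1}/\Delta_k\asymp1/\kappa.$$

*The constants and the threshold for $\kappa$ depend only on $\mathcal K$, $\mu$ and $K$.*

*Proof.* Let

$$\hat e_j=\cos\omega_j\,p_j/\|p_j\|+\operatorname{sgn}(\xi_j)\sin\omega_j\,v,\qquad \chi_j=\angle(Pe_{j-1},p_j),\qquad\chi_0=0.$$

Suppose that $j\le k$ and $\chi_j$ is small. The vector $e_{j-1}$ is orthogonal to $g_j$. It therefore lies within $\chi_j$ of the unit vector in $\operatorname{span}\{p_j,v\}$ that is orthogonal to $g_j$ and has positive inner product with $p_j$. By (3), $\|e_j-\hat e_j\|\le\chi_j$. Hence $e_j^TAe_j\asymp\kappa$ and $p_{j+1}=p_j+O(\|p_j\|/\kappa)$.

By (3) again, the tangent of $\angle(Pe_j,p_j)$ equals $M\sin\chi_j/(1+M\cos\chi_j)$ for some bounded $M\ge0$. This is at most $\frac M{1+M}\tan\chi_j$. So $\tan\chi_{j+1}\le\rho\tan\chi_j+O(1/\kappa)$ with a constant $\rho<1$, and induction gives $\chi_j=O(1/\kappa)$.

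Replacing $e_k$ by $\hat e_k$ and $A/\kappa$ by $vv^T$ now changes $y_k/\|g_k\|$, and hence $z_{k+1}$, by $O(1/\kappa)$. After this replacement, with $\|p_k\|=1$ and $\xi_k>0$, we have

$$g_{k+1}=p_k-\cot\omega_k\,v,\qquad y_k\parallel v,\qquad g_{k+1}^Tg_k=1-\tan\psi_k\cot\omega_k\le0.$$

The minimum in (4) is then $\|g_{k+1}\|^2$, and (4) reduces to (5). The second assertion follows from (3) and $\Delta_k\asymp\|g_k\|^2$. □

## 3. Global behaviour of the limit map

In this section $z_k=(\psi_k,\omega_k)$ is an orbit of $F$, with $\theta_k=\psi_k-\omega_k$, $T_k=\tan\theta_k$ and $\omega_{-1}=\pi/2-\psi_0$. Angles without a subscript refer to $z_0$, and

$$s=\sin\omega,\qquad c=\cos\omega,\qquad \nu=\mu sc^2.$$

Define

$$Q(\alpha,t)=\frac{\sin\alpha\sin(\alpha+t)}{\sin t}-\mu\cos t,\qquad D_k=\tan\psi_k-T_k=\frac{\sin\omega_k}{\cos\psi_k\cos\theta_k}.$$

The addition formulas turn (5) into

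$$T_{k+1}=[Q(\omega_{k-1},\omega_k)]_+,\qquad Q(\omega_{k-1},\omega_k)=\frac1{D_k}-\mu\cos\omega_k,\qquad \psi_{k+2}=\omega_k+\theta_{k+1}, \tag{6}$$

and

$$D_{k+1}=\min\left\{\cot\omega_k,\ \mu\cos\omega_k+\frac{\sin\psi_k\sin\theta_k}{\sin\omega_k}\right\},\qquad \cot\omega_{k+1}=\frac1{D_{k+1}\sin^2\omega_k}-\cot\omega_k. \tag{7}$$

A state with $\theta=0$ is called a *restart*. For the orbit of the restart $(\omega,\omega)$, put $W(\omega)=\omega_1$ and $R(\omega)=\psi_3$. Both functions are continuous and positive on $(0,\pi/2)$. By (7),

$$\omega_{k+1}\ge W(\omega_k)\ \text{ on every orbit},\qquad \sin W\le\mu sc\le\frac\mu2,\qquad \cot W\ge\frac{1-\nu}{\nu}\cot\omega. \tag{8}$$

The last relation is an equality when $\mu s\le1$, and then $(\cot W)'=-(2c^2-s^2-\nu)/(\mu s^3c^2)$. In particular, $W$ increases on $(0,\pi/4]$ when $\mu<\sqrt2$.

A state is *admissible* if $\tan\theta\le[\tan\psi-\mu\sin\psi]_+$. Restarts are admissible, and by (7) so is every image of $F$. For admissible states with $\psi\to0$ we have $\omega\asymp\psi$, and therefore

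$$D_1\to\mu,\qquad \omega_1\to0,\qquad T_2\to[1/\mu-\mu]_+. \tag{9}$$

The last limit is the source of the threshold $\mu=1$.

**Lemma 3.1.** *If $0<\mu<1$, then $F^6(\mathcal S)$ has compact closure in $\mathcal S$.*

*Proof.* Take a sequence of orbits along which $\omega_j\to w_j\in[0,\pi/2]$ for $0\le j\le6$. We must show that $w_5,w_6>0$.

By (8), $w_{j+1}=0$ implies $w_j\in\{0,\pi/2\}$. If $w_j=0$, then $D_{j+1}\ge\mu\cos\omega_j$ keeps $T_{j+2}=\cot(\omega_{j+1}+\omega_{j+2})$ bounded. So there are no three consecutive zeros. Hence a zero at an index $j\ge2$ forces $w_{j-1}$ or $w_{j-2}$ to equal $\pi/2$.

Suppose that $w_5=0$ or $w_6=0$. Then $w_i=\pi/2$ for some $i\ge3$. Since $\omega_{i-1}+\omega_i\le\pi/2$, we get $w_{i-1}=0$, so $w_{i-2}$ or $w_{i-3}$ equals $\pi/2$. By (9), the first case gives $w_i=0$ and the second gives $\cot w_i=1/\mu-\mu>0$. Both contradict $w_i=\pi/2$. □

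For the rest of this section we assume that

$$1\le\mu<\mu_c:=3\sqrt3/4.$$

Since $\max sc^2=2/(3\sqrt3)$, we have $\nu<1/2$. Thus $W(\omega)<\omega$ by (8).

**Lemma 3.2.** *If $z_0$ is admissible and $\psi\le\pi/4$, then $\omega_1<\psi$.*

*Proof.* For a restart this says $W(\omega)<\omega$, so let $\theta>0$. It suffices to show that the bracket in (5) exceeds $\cot(\psi+\omega)$. This is equivalent to

$$\mu sc\sin(\psi+\omega)<\sin\psi\,(\cos^2\psi+s^2).$$

Admissibility gives $\mu\sin\psi\le D_0=s/(\cos\psi\cos\theta)$. Also $\sin(\psi+\omega)\le\cos\theta$, because $\omega<\psi\le\pi/4$. So the left side is at most $s^2c/(\sin\psi\cos\psi)$.

For $0<x<\sin^2\psi$, the function $x\sqrt{1-x}/(\cos^2\psi+x)$ has logarithmic derivative

$$\frac{\cos^2\psi}{x(\cos^2\psi+x)}-\frac1{2(1-x)}>0.$$

Comparing $x=s^2$ with $x=\sin^2\psi$ gives $s^2c<\sin^2\psi\cos\psi\,(\cos^2\psi+s^2)$, as required. □

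**Lemma 3.3.** *There is $\omega^*\in(0,\pi/4)$ such that $R(\omega)<\omega$ for $\omega<\omega^*$ and $R(\omega)>\omega$ for $\omega>\omega^*$.*

*Proof.* If $\omega\ge\pi/4$, Lemma 3.2 applied to $z_1$ gives $\omega_2<\pi/2-\omega$, that is, $R(\omega)>\omega$.

Let $\omega\le\pi/4$, and put $a=\mu s$, $b=1-2\nu$, $q=a/(a+b)$ and $u=\tan\omega$. From (8), $\tan(\omega-W)=(1-q)u$. By (6), $R-\omega$ has the sign of

$$\Phi=\frac1{\mu c}-\mu\cos W-\tan(\omega-W),\qquad\text{and}\qquad \mu c\,\Phi=1-\frac{ab}{a+b}-\mu^2c\cos W. \tag{10}$$

First let $s\le3/8$. If $\mu c\ge1$, then clearly $\Phi<0$. Otherwise $b>1-2s\ge1/4$, so

$$\frac{ab}{a+b}\ge\frac s{1+4s}>s^2\ge1-\mu^2c\cos W,$$

and again $\Phi<0$.

It remains to show that $c\Phi$ increases strictly for $3/8\le s\le1/\sqrt2$. Here $sc^2>5/16$, so $b<3/8\le a$ and $q>1/2$. Since $W$ increases,

$$\frac{d(c\Phi)}{ds}\ge u\mu\cos W-(1-q)^2-q^2(6s^2-2).$$

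If $s^2\le1/3$, this exceeds $s-1/4>0$. If $s^2\ge1/3$, we use

$$u-(6s^2-2)=\frac{(1-u)(2+3u-u^2)}{1+u^2}\ge0,\qquad q=\frac{\sin W}{s\cos(\omega-W)}\le\frac{\mu c}{\cos(\omega-W)}\le\mu\cos W.$$

The derivative is then at least $uq-(1-q)^2-uq^2=(1-q)(au-b)/(a+b)$. This is positive, because $au\ge1/\sqrt6>b$. □

**Lemma 3.4.** *For every $\omega\in(0,\pi/2)$ we have $W(\omega)<\omega^*$.*

*Proof.* *Case $\mu^2\ge1.06$.* By (8), it suffices to show that $\Phi<0$ at $s=\mu/2$. Put $x=1-\mu^2/2\in(0,0.47]$. At this angle $a=1-x$, $b=x^2$ and

$$1-\frac{ab}{a+b}=\frac{1-x+x^3}{1-x+x^2},\qquad(\mu^2c\cos W)^2=\frac{(1-x)^2(1+x)(1+x^2)^2}{1-x+x^2+x^3}.$$

Subtract the square of the first quantity from the second and clear denominators. The result is

$$x^2\left[2(1-x)^4-x^4(6-10x+9x^2-5x^3+3x^4-x^5)\right].$$

The polynomial of degree five is at most $6(1-x)$ on $[0,1/2]$, and $(1-x)^3>3x^4$ on $[0,0.47]$. So the result is positive and $\Phi<0$.

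*Case $\mu^2\le1.06$.* Since $(1+\mu)sc^2\le1$, (8) gives $\tan W\le\mu^2/h(\cot\omega)$, where $h(B)=(1+B^2)^{3/2}/B-B$. The function $h$ is convex and $h'(7/8)<0$. Its tangent at $B=2/\sqrt5$ is $\frac95+\big(\frac9{4\sqrt5}-1\big)B$. Hence $h>1.8054$, and $\tan W<0.5539\mu^2$ for all $\omega$.

It suffices to show that $\Phi<0$ on the curve $\tan\omega=0.5539\mu^2$. At $\mu=1$ we have $ab/(a+b)=0.16854\ldots$ and $c\cos W=0.83159\ldots$, so $\Phi<0$ by (10).

Let a dot denote $\mu\,d/d\mu$ along the curve. There $\nu<0.4$ and $\tan W<0.392$, and

$$\dot\omega=\sin2\omega>0.84,\qquad \frac{\cos2\omega}{\mu c}>0.54,\qquad\tan(\omega-W)<0.3,$$

$$\dot W=\sin W\cos W\left(2+\frac{3-6s^2}{1-\nu}\right)<0.34\left(2+\frac{1.6}{0.6}\right)<1.6.$$

Consequently,

$$\dot\Phi=-\frac{\cos2\omega}{\mu c}-\mu(\cos W-\dot W\sin W)+\frac{\dot W-\dot\omega}{\cos^2(\omega-W)}<-0.54-0.34+0.76\cdot1.09<0.$$

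So $\Phi$ stays negative along the curve. □

**Lemma 3.5.** *Let $z_0\in\mathcal S$ satisfy $\omega<\omega^*$, $s\le\mu/2$ and $\omega_1\le\pi/4$. Then $\psi_3=\omega_1$ if $\omega_1\ge\omega$, and $\psi_3<\omega$ otherwise.*

*Proof.* If $\omega_1\ge\omega$, then $s\sin(\omega+\omega_1)\le\frac\mu2\sin2\omega_1$. So $\theta_2=0$ and $\psi_3=\omega_1$ by (6).

Otherwise $W(\omega)\le\omega_1<\omega$. Put $G(t)=Q(\omega,t)-\tan(\omega-t)$ for $0<t\le\omega$, and let $x=\tan(\omega-t)$. Since $\omega<\pi/4$, we have $\cot t\ge(1+x)/(1-x)$, and so

$$G''(t)\ge2\cot t-2x(1+x^2)>0.$$

Moreover $G(W(\omega))=\Phi(\omega)<0$ and $G(\omega)=c(2s-\mu)\le0$. Convexity gives $G(\omega_1)<0$, hence $\psi_3=\omega_1+\theta_2<\omega$. □

We can now describe every orbit that begins at a restart.

**Theorem 3.1.** *Let $1\le\mu<\mu_c$ and $z_0=(\omega,\omega)\in\mathcal S$. If $\omega=\omega^*$, the orbit has period three. Otherwise there is an index $k$ such that $z_{k+3j}$ is a restart for every $j\ge0$, and $\psi_{k+3j}\to0$.*

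*Proof.* *Step 1: a basin.* Call an admissible state *good* if $\psi<\omega^*$ and $\sin\psi\le\mu/2$. For such a state, Lemmas 3.2 and 3.5 give $\psi_3<\psi$, so $z_3$ is good as well. The admissible states with $\psi$ in a compact subinterval of $(0,\pi/2)$ form a compact set, and $\psi-\psi_3$ is continuous. Hence $\psi_{3j}\to0$ from every good state.

*Step 2: small angles.* An admissible state with small $\psi$ has $\theta=O(\psi^3)$. By (7), $D_1=\mu\cos\psi+O(\psi^3)$ and $\omega_1=\mu\psi^2+O(\psi^3)$. By (6), $\theta_2=0$ if $\mu>1$, and $\theta_2=\psi^2/2+O(\psi^3)$ if $\mu=1$. Thus

$$\psi_3=\gamma\psi^2+O(\psi^3),\qquad \gamma=\begin{cases}\mu,&\mu>1,\\3/2,&\mu=1.\end{cases}$$

Also $Q(\omega_1,\omega_2)=\mu(1-\gamma)\psi^2+O(\psi^3)<0$, so $z_3$ is a restart. The conclusion therefore holds for every orbit that reaches a good state.

*Step 3: a test for restarts.* Let $z_0=(\omega,\omega)$. The function

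$$\frac{Q(W,t)}{\cos t}=\frac{\sin^2W}{\sin t}+\frac{\sin W\cos W}{\cos t}-\mu$$

is convex in $t$, so $\mathcal J=\{t:Q(W,t)\le0\}$ is an interval. By (8), it contains $W$ and $\pi/2-\omega$. It contains $\pi/2-W$ if $\mu\cos W\ge1$. The state $z_3$ is a restart exactly when $\omega_2=\pi/2-R$ lies in $\mathcal J$.

*Step 4: $\omega\le\omega^*$.* Here $W\le R\le\omega$, so $\omega_2\in\mathcal J$ if $\mu\cos W\ge1$. If $\mu\cos W<1$, then $1+T_2>1/(\mu c)$, and

$$\sin R=\cos\theta_2(\sin W+T_2\cos W)\ge\frac{\cos\theta_2\sin W}{\mu c}.$$

It follows that $Q(W,\omega_2)=\sin W\cos\theta_2/\cos R-\mu\sin R\le0$. In both cases $z_3=(R,R)$, and Lemma 3.3 gives the conclusion.

*Step 5: $\omega>\omega^*$.* Now $\omega_2<\pi/2-\omega$. Suppose first that $\omega_2<W$. By (8) and Lemma 3.4, Lemma 3.5 applies to $z_1$. It gives $\psi_4<W$, so $z_4$ is good.

If instead $\omega_2\ge W$, then $\omega_2\in\mathcal J$. So $z_3$ is a restart with the larger angle $R(\omega)$, and we repeat the argument. If this alternative occurs forever, then $R^j(\omega)\to\pi/2$ by Lemma 3.3. Then $\psi_{3j+1}\to0$, and a good state is again reached. □

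Near $0$, the function $R$ is analytic and $R(\omega)=\gamma\omega^2+O(\omega^3)$. Böttcher's theorem [10, Theorem 9.1] gives a real analytic function $\varphi(\omega)=\gamma\omega+O(\omega^2)$ with $\varphi\circ R=\varphi^2$ near $0$.

Fix a small $\bar\omega<\omega^*$ such that $\varphi'>0$ and $\varphi\le1/2$ on $[0,\bar\omega]$. For a starting angle $\psi_0\ne\omega^*$, let $k_0$ be the first index at which the orbit of $(\psi_0,\psi_0)$ is a restart with angle at most $\bar\omega$. Put $\Gamma(\psi_0)=-\log\varphi(\psi_{k_0})\ge\log2$. Then

$$\log\cot\psi_{k_0+3j}=2^j\,\Gamma(\psi_0)+O(1), \tag{11}$$

with a constant that depends only on $\mu$.

**Lemma 3.6.** *The preimage under $\Gamma$ of a null set is a null set.*

*Proof.* Fix $k$ and put $B_j=\cot\omega_j$. The quantities $B_j$, $T_j$ and $\cos\omega_j$, for $j\le k$, are semialgebraic functions of $B_0$. After removing finitely many points, we may work on an interval where they are analytic and algebraic, and where each $T_{j+1}$ is identically $0$ or identically $1/(B_{j-1}-T_j)-\mu\cos\omega_j$. It suffices to show that $B_k$ is not constant on such an interval.

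Continue all these functions along one complex path to $B_0=\mathrm i$, where they have Puiseux expansions. We claim that at this point $B_j=\pm\mathrm i$, and $T_j$ either vanishes identically or has a pole. Initially $B_{-1}=1/B_0=-\mathrm i$ and $T_0=0$.

Assume the claim up to $j$. Then $1/(B_{j-1}-T_j)$ is finite, while $\cos^2\omega_j=B_j^2/(1+B_j^2)$ has a pole. So $T_{j+1}$ is zero or has a pole. Accordingly,

$$B_{j+1}=\frac{1+B_jT_{j+1}}{B_j-T_{j+1}}$$

takes the value $1/B_j$ or $-B_j$, which proves the claim. A real constant cannot take the value $\pm\mathrm i$, so $B_k$ is not constant. □

## 4. Iteration complexity

We return to the iterates of Algorithm 1. Lemma 2.1 loses its uniformity as $u_k\to0$. The next lemma covers that range: up to constant factors, three iterations replace $u$ by $u^2+1/(\kappa u^2)$.

**Lemma 4.1.** *Let Assumption 2.1 hold, with $\mu\ge1$ and $0<\epsilon\le1/2$. There is $C_1=C_1(\mu,K,\epsilon)\ge1$ with the following property. Put $u=u_k$ and $\eta=1/(\kappa u^2)$, and suppose that $u+\eta\le1/C_1$ and $T_k\le u^2$. Then:*

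*(a) $\Delta_{k+3}\ge\big(1-C_1/(\kappa u^4)\big)\Delta_k$;*

*(b) if $\kappa u^4\le1/C_1$, then $\Delta_{k+2}\le \exp(-4/K)\Delta_k$;*

*(c) if $\Delta_{k+2}>\epsilon\Delta_k$, then $1/C_1\le u_{k+3}/(u^2+\eta)\le C_1$ and $T_{k+3}\le u_{k+3}^2$.*

*Proof.* Relabel $k$ as $0$, and normalize so that $g_0^Te_0=1$ and $\xi_0>0$. We write $x\simeq x'$ for $x=x'(1+O(u+\eta))$. Put

$$\lambda=\frac{p_0^THp_0}{\|p_0\|^2}\in[1,K],\qquad\tau=\frac1{\lambda+\mu^2\kappa u^4}.$$

*First iteration.* We have $\|g_0-e_0\|=T_0\le u^2$, $\|d_0\|=1+T_0^2$, $\|p_0\|\simeq1$ and $v^Te_0\simeq u$. Hence $a_0:=e_0^TAe_0\simeq\kappa u^2$. From $y_0=-Ae_0/a_0$ we get $p_1=p_0+O(\eta)$ and $\xi_1\simeq-1/u$.

Put $r=\|g_1\|\simeq1/u$, $w=g_1/r$ and $b=w^Ty_0$. Then $Pw=O(u)$ and $y_0=rw-e_0+O(u^2)$. So $b=r+O(u^2)$ and $\cos\angle(g_1,y_0)=1-O(u^2)$. By (4),

$$T_1=b-D,\qquad D=\mu+O(u^2).$$

*Second iteration.* The vector $\bar d=be_0+w$ satisfies $\bar d^TAe_0=0$. Therefore $\kappa(v^T\bar d)(v^Te_0)=O(b)$, and so $\kappa(v^T\bar d)^2=O(b^2\eta)$. Since $P\bar d=b(p_0+O(u))$, we obtain $\bar d^TA\bar d\simeq\lambda/u^2$.

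The direction $e_1$ is parallel to $\tilde d=T_1e_0+w=\bar d-De_0$, and

$$a_1:=\tilde d^TA\tilde d=\bar d^TA\bar d+D^2a_0\simeq\frac1{\tau u^2},\qquad y_1=-\frac r{a_1}A\tilde d.$$

It follows that $p_2=p_0-\tau Hp_0+O(u+\eta)$ and $e_0^Tg_2=rDa_0/a_1$. As $g_2\perp\tilde d$,

$$X:=-w^Tg_2=\frac{rT_1Da_0}{a_1}\le\frac{\|d_1\|}D,\qquad \frac1X\simeq\mu u^2+\frac{\lambda\eta}\mu,\qquad\frac{X^2}\kappa\simeq\tau(1-\lambda\tau). \tag{12}$$

Since $p_2=O(1)$, $v^Tw=-1+O(u^2)$ and $u^2=O(1/X)$, both $\xi_2$ and $\|g_2\|$ equal $X+O(1)$. The vectors $g_2$ and $y_1$ make angles $O(1/X)$ with $v$. Thus (4), (12) and $\mu\ge1$ give

$$T_2\le[1/\mu-\mu+O(1/X)]_+=O(1/X),\qquad e_2=v+O(1/X).$$

*Function values.* By (3), the three decreases of $f$ are $O(\eta)$, $r^2/(2a_1)\simeq\tau/2$ and $O(X^2/\kappa)=O(\tau)$. Also $2\Delta_0\simeq p_0^TA^{-1}p_0\asymp1$. Since $\eta$ and $\tau$ are at most $1/(\kappa u^4)$, part (a) follows.

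The Kantorovich inequality states that $\lambda\,p_0^TA^{-1}p_0\le\frac{(K+1)^2}{4K}\|p_0\|^2$. It gives

$$\frac{\Delta_2}{\Delta_0}\le\left(\frac{K-1}{K+1}\right)^2+O(u+\eta+\kappa u^4).$$

The first term is strictly less than $\exp(-4/K)$, which proves (b).

*Third iteration.* We have $p_2^Tp_0=1-\lambda\tau+O(u+\eta)$, with $1-\lambda\tau\ge0$. By (12),

$$2\Delta_2\le\|p_2\|^2+\xi_2^2/\kappa=O(\|p_2\|+u+\eta).$$

Under the hypothesis of (c), it follows that $\|p_2\|\asymp1$, with constants that now depend on $\epsilon$. Since $Pe_1=p_0+O(u)$, we have $p_2^Te_1\ge-O(u+\eta)$. So (3) gives $p_2^Te_2\asymp1/X$.

Now $p_3=p_2+O(1/\kappa)$ and $g_3\perp e_2$. Hence $u_3\asymp1/X\asymp u^2+\eta$.

Finally, $-y_2$ makes an angle $O(1/X)$ with $e_2$. Therefore $\|y_2\|\le(1+O(X^{-2}))\|d_2\|$ and $\cos\angle(g_3,y_2)=O(1/X)$. By (4),

$$T_3\le|\cos\angle(g_3,y_2)|\,\big[\|y_2\|/\|d_2\|-\mu\big]_+=O(X^{-3}).$$

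This is at most $u_3^2$ when $C_1$ is large. □

The main result follows.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $0<\epsilon\le1/2$ and $\psi_0\in(0,\pi/2)$, and run Algorithm 1.*

*(i) Let $0<\mu<1$ and let $\mathcal I\subset(0,\pi/2)$ be compact. There is $C=C(\mu,K,\mathcal I)$ such that, for $\kappa\ge C$ and $\psi_0\in\mathcal I$,*

$$C^{-1}\kappa\log(1/\epsilon)\le N_\epsilon\le C\kappa\log(1/\epsilon).$$

*(ii) Let $1\le\mu<3\sqrt3/4$ and $\delta>0$. There are $C=C(\mu,\delta)$ and $\kappa_0=\kappa_0(\mu,\delta,K,\epsilon)$ such that, for $\kappa\ge\kappa_0$,*

$$3\log_2\log\kappa-C\le N_\epsilon\le3\log_2\log\kappa+2K\log(1/\epsilon)+C$$

*whenever $\psi_0$ lies outside a set of measure at most $\delta$. This set depends only on $\mu,\delta,K,\epsilon$ and $\kappa$.*

*(iii) Let $\mu\ge3\sqrt3/4$. There are a nonempty open interval $\mathcal I=\mathcal I(\mu)$ and $C=C(\mu,K)$ such that $N_\epsilon\ge\sqrt\kappa/C$ for $\kappa\ge C$ and $\psi_0\in\mathcal I$. If $\mu>3\sqrt3/4$, the bound improves to $N_\epsilon\ge\kappa/C$.*

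*Proof.* Fix a compact set $\mathcal K_0\subset\mathcal S$ and an integer $r\ge1$. Apply Lemma 2.1 to a compact neighbourhood of $\bigcup_{i\le r}F^i(\mathcal K_0)$. For large $\kappa$, and as long as $z_0,z_r,\dots,z_{jr}\in\mathcal K_0$, we get

$$z_{jr+i}=F^i(z_{jr})+O(1/\kappa),\qquad 0\le i\le r, \tag{13}$$

and each of these iterations reduces $\Delta_k$ by a fraction of order $1/\kappa$. If $z_0\in\mathcal K_0$ and $F^r$ maps $\mathcal K_0$ into its interior relative to $\mathcal S$, this continues forever. We then call $\mathcal K_0$ a *trap*.

*Part (i).* By Lemma 3.1, there is a compact set that contains all the initial states and a neighbourhood of $\overline{F^6(\mathcal S)}$. It is a trap.

*Part (ii).* We first choose the exceptional set. Take $C_2=C_2(\mu,\delta)\ge1$ such that, outside a set of angles of measure $\delta/2$,

$$k_0\le C_2,\qquad\Gamma\le C_2,\qquad1/C_2\le\psi_0\le\pi/2-1/C_2.$$

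Let $l$ be the largest integer with $\varrho:=2^{l+1}/\log\kappa\le1/(4C_2)$. Then $l=\log_2\log\kappa+O(1)$ and $\varrho>1/(8C_2)$. By Lemma 3.6, there is $\delta_1=\delta_1(\mu,\delta)\le1$ such that $\{\psi_0:\varrho\Gamma\in U\}$ has measure at most $\delta/2$ whenever $U$ has measure at most $\delta_1$. Put

$$J=\left\lceil\tfrac K4\log(1/\epsilon)\right\rceil,\qquad M=\left\lceil\tfrac83J+32/\delta_1\right\rceil,\qquad\zeta=\frac{\delta_1}{8M}.$$

The tent map $\Lambda(t)=\min\{2t,2-2t\}$ preserves Lebesgue measure on $[0,1]$. The events $\Lambda^i(t)>1/2$ are independent and have probability $1/2$. Let $U$ consist of those $t\in[0,1]$ for which either

- fewer than $J$ of the points $\Lambda^i(t)$, $0\le i<M$, exceed $1/2$, or
- one of these points lies within $\zeta$ of $\{0,1/2,1\}$.

By Chebyshev's inequality, $U$ has measure at most $16/M+4\zeta M\le\delta_1$. We also exclude the angles with $\varrho\Gamma\in U$.

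For any remaining angle, define $t_j$ by $u_{k_0+3j}=\kappa^{-t_j/2}$, and put $\bar t_j=\Lambda^j(2\Gamma/\log\kappa)$. Then $\bar t_l=\varrho\Gamma\le1/4$. In the notation of Lemma 4.1,

$$u^2=\kappa^{-t_j},\qquad\eta=\kappa^{t_j-1},\qquad\kappa u^4=\kappa^{1-2t_j}.$$

Fix an integer $j_1$. For large $\kappa$, (11) and (13) give $|t_{j_1}-\bar t_{j_1}|\le C_3/\log\kappa$, with $C_3$ independent of $j_1$. They also give $T_k=O(1/\kappa)\le u_k^2$ at $k=k_0+3j_1$. Taking $C_3\ge2\log(2C_1)$, each application of Lemma 4.1(c) yields $|t_{j+1}-\Lambda(t_j)|\le C_3/\log\kappa$. As long as that lemma applies, we therefore have

$$|t_j-\bar t_j|\le\frac{2^{j-j_1+1}C_3}{\log\kappa}\le2^{M-j_1}C_3,\qquad j_1\le j\le l+M. \tag{14}$$

Choose $j_1$, independently of $\kappa$, so that the last bound is at most $\zeta/2$ and $u_{k_0+3j_1}\le1/(2C_1)$ for large $\kappa$. We now check the hypotheses of Lemma 4.1 inductively.

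For $j_1\le j<l$, (14) gives $t_j\le1/3$. Hence $\eta\le\kappa^{-2/3}\le u^2$ and $\kappa u^4\ge\kappa^{1/3}$. Part (a) shows that the hypothesis of (c) holds, and the next value of $u$ is at most $2C_1u^2\le u$. So the induction continues. The total relative decrease up to index $k_0+3l$ is $O(l\kappa^{-1/3})$, which tends to zero. Thus $N_\epsilon>3l$.

For $l\le j<l+M$, the choice of $U$ and (14) give $u+\eta\le2\kappa^{-\zeta/4}$. If the hypothesis of (c) fails, the accuracy $\epsilon$ has been reached. Otherwise the induction continues. At least $J$ of these indices have $\bar t_j\ge1/2+\zeta$, hence $\kappa u^4\le\kappa^{-\zeta}$. By (b), each of them reduces $\Delta_k$ by a factor of at most $\exp(-4/K)$. So $N_\epsilon\le k_0+3(l+M)$, which is the stated upper bound.

*Part (iii).* First let $\mu_c\le\mu<\sqrt2$, and let $\omega_+\in[\arcsin(1/\sqrt3),\pi/4)$ solve $\nu=1/2$. Then $W(\omega_+)=\omega_+$ and $\mu\cos\omega_+=1/\sin2\omega_+>1$. On the limit orbit of this restart,

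$$Q(\omega_0,\omega_1)=\frac1{\mu c}-\mu c<0,\qquad Q(\omega_1,\omega_2)=s\left(\frac1c-\mu\right)<0.$$

So $F^3$ maps nearby states to restarts, and (13) gives $\psi_{3j+3}=W(\psi_{3j})+O(1/\kappa)$. Recall that $W$ increases and that $W-\omega$ has the sign of $\nu-1/2$.

If $\mu>\mu_c$, this sign changes from positive to negative at $\omega_+$, and a small interval around $\omega_+$ gives a trap.

If $\mu=\mu_c$, then $W-\omega\le0$ has a double zero at $\omega_+$. Take $\mathcal I$ to be a short interval with left endpoint $\omega_+$. The sequence $\psi_{3j}$ cannot cross the right endpoint. For a suitable constant $C'$, induction gives $\psi_{3j}\ge\omega_+-C'j/\kappa$ as long as $C'j\le\sqrt\kappa$. Hence $N_\epsilon\ge\sqrt\kappa/C$.

If $\mu>\sqrt2$, then $F(\psi,\omega)=(\pi/2-\omega,\pi/2-\omega)$ near $z_*=(\pi/4,\pi/4)$. By (13), the maximum-norm distance from $z_k$ to $z_*$ grows by at most $O(1/\kappa)$ per iteration. So $N_\epsilon\ge\kappa/C$ for $\psi_0$ near $\pi/4$.

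If $\mu=\sqrt2$, use the coordinates $(x,y)=(\pi/4-\psi,\omega-\pi/4)$, for which $x+y\le0$. Up to quadratic terms, $F$ is $(x,y)\mapsto(y,-y-[x]_+)$. Within two steps this map reaches a point $(t,-t)$ with $t\ge0$, which it sends to $(-t,0)$ and then to $(0,0)$. Hence $F^4(z)-z_*=O(\|z-z_*\|^2)$, and a small neighbourhood of $z_*$ is a trap. □

### 4.1. Application in portfolio selection

Consider the problem of minimizing $w^TVw$ subject to $\mathbf 1^Tw=1$, where $V$ is the covariance matrix of $m$ stocks. As in [7], we substitute $w_m=1-\sum_{i<m}w_i$ and run Algorithm 1 on the remaining weights. We assume that, after a rescaling of $V$,

$$\|w\|^2\le w^TVw\le K\|w\|^2\qquad\text{whenever }\mathbf 1^Tw=0. \tag{15}$$

This allows $V$ to contain an arbitrarily large common factor proportional to $\mathbf 1\mathbf 1^T$.

**Corollary 4.1.** *Fix $\mu$, $K$, $\epsilon\in(0,1/2]$ and $\delta>0$, and assume (15). Let the initial portfolio differ from the optimal one by a centred isotropic Gaussian vector in the hyperplane $\mathbf 1^Tw=0$. For all sufficiently large $m$, with probability at least $1-\delta$,*

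$$N_\epsilon\asymp m\quad\text{if }0<\mu<1,\qquad\qquad N_\epsilon=3\log_2\log m+O(1)\quad\text{if }1\le\mu<3\sqrt3/4.$$

*The constants depend only on $\mu,K,\epsilon$ and $\delta$.*

*Proof.* Let $Z$ be the identity matrix of order $m-1$ with the row $-\mathbf 1^T$ appended. Up to a factor $2$, the reduced Hessian is $A=Z^TVZ$, and (15) gives $Z^TZ\preceq A\preceq KZ^TZ$. The matrix $Z^TZ=I+\mathbf 1\mathbf 1^T$ has one eigenvalue $m$, and all others equal $1$. So Assumption 2.1 holds for $m>K$, with $m\le\kappa\le Km$.

Up to scale, $g_0$ is a centred Gaussian vector with covariance $\Sigma=A(Z^TZ)^{-1}A$, and $A\preceq\Sigma\preceq KA$. Given $p_0$, the variance of $\xi_0$ is $1/(v^T\Sigma^{-1}v)\ge m$, while $\mathbb E\|p_0\|^2\le K^2m$. Hence $u_0=|\xi_0|/\|p_0\|$ has a density bounded by $K$.

Moreover $\mathbb E\xi_0^2\le K^2m$, and $\|p_0\|^2$ stochastically dominates a $\chi^2_{m-2}$ variable. The Cauchy–Schwarz inequality gives $\mathbb Eu_0\le K\sqrt{m/(m-4)}$. So a set of angles of small measure has small probability, uniformly in $m\ge5$. Parts (i) and (ii) of Theorem 4.1 now apply. □

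## 5. Conclusion and future work

We have shown that the damping weight of the DP method decides how it responds to one large eigenvalue of a quadratic under exact line search. At fixed accuracy, the count $3\log_2\log\kappa+O(1)$ holds outside arbitrarily small sets of initial angles exactly when $1\le\mu<3\sqrt3/4$. The value $\mu=0.2$ used in [7] lies outside this window.

The results are asymptotic. We have not estimated the thresholds for $\kappa$, so they make no prediction for the 20-stock example of [7]. The fast bound is not a worst-case bound over starting points. It remains open whether the window persists for inexact Wolfe steps, nonquadratic objectives or several distinct outliers.

## References

[1] H. Akaike, On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* **11** (1959) 1–16.

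[2] A. Asl and M.L. Overton, Memoryless BFGS on a nonsmooth convex function: two new results. Preprint arXiv:2611.10284 (2026).

[3] O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* **48** (1986) 499–523.

[4] Z. Dai, Comments on a new class of nonlinear conjugate gradient coefficients with global convergence properties. *Appl. Math. Comput.* **276** (2016) 297–300.

[5] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods. *Appl. Math. Optim.* **43** (2001) 87–101.

[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023).

[7] T. Diphofu, P. Kaelo and A.R. Tufa, A modified nonlinear conjugate gradient algorithm for unconstrained optimization and portfolio selection problems. *RAIRO-Oper. Res.* **57** (2023) 817–835.

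[8] R. Gu, Doubly exponential convergence of the cyclic steepest descent method for strictly convex quadratics in arbitrary dimensions. Preprint arXiv:2609.25800 (2026).

[9] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137 (2021).

[10] J. Milnor, *Dynamics in One Complex Variable*, 3rd edition. Princeton University Press (2006).

[11] L. Pronzato, H.P. Wynn and A.A. Zhigljavsky, Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.* **107** (2006) 409–438.

[12] M. Rivaie, M. Mamat, L.W. June and I. Mohd, A new class of nonlinear conjugate gradient coefficients with global convergence properties. *Appl. Math. Comput.* **218** (2012) 11323–11332.

[13] K. van den Doel and U. Ascher, The chaotic nature of faster gradient descent methods. *J. Sci. Comput.* **51** (2012) 560–581.

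[14] O.O.O. Yousif, The convergence properties of RMIL+ conjugate gradient method under the strong Wolfe line search. *Appl. Math. Comput.* **367** (2020) 124777.
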